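# Random Edge Augmentation with Distance Constraints in Directed Laplacian Networks: Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many edges are lost when a directed Laplacian network is densified in random order while the distance-based bound on its strong structural controllability is preserved. We fix the number of leaders, the bound, and the largest protected distance $k\ge3$. The input is any $n$-node digraph of maximum degree $o(n^{1/(k-2)})$. If the largest protected distance is $k$ at every leader, then with overwhelming probability the algorithm rejects $\Theta(n^{2-\theta_k})$ edges, where $\theta_k$ is a partial Wallis product. For one leader, we also find the leading constant and the sizes of the distance layers. The exponent is not monotone: distance 5 costs order $n^{4/3}$ edges, whereas distance 6 costs order $n^{5/4}$. When the protected distances differ between leaders and $k\ge5$, we give upper and lower bounds that do not match. For $k\ge5$, one run adds a $1-o(1)$ fraction of the optimal number of edges, but omits unboundedly many times more edges than necessary.

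**Keywords:** Edge augmentation, structural controllability, graph distances, random graph processes.

## I. Introduction

Additional links make a multi-agent network more robust, but they also shorten the distances that certify its strong structural controllability (SSC). Abbas, Shabbir, Yazıcıoğlu and Koutsoukos [1] proposed a simple way to balance these effects. Their randomized algorithm tests the missing edges in random order and keeps each one unless it brings a designated node too close to a leader. The output is maximal, but its size depends on the order.

In this paper, we ask *what network this algorithm typically produces*. We fix the number of leaders, the controllability bound, and the largest protected distance $k\ge3$, and consider arbitrary inputs of maximum degree $o(n^{1/(k-2)})$. Under these assumptions, we obtain the following results, each with overwhelming probability.

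1) If the largest protected distance is $k$ at every leader, then the algorithm rejects $\Theta(n^{2-\theta_k})$ edges, where
$$\theta_3=\theta_4=1,\qquad \theta_k=\frac{k-3}{k-2}\,\theta_{k-2}.$$
Apart from the degree condition, the input topology plays no role (Theorem III.4).

2) For one leader, we determine the number of rejected edges and the sizes of the distance layers up to a factor $1+o(1)$ (Theorem IV.3). A consequence is that asking for *more* controllability can produce a *denser* network (Corollary IV.4).

3) For $k\ge5$, even when the protected distances differ between leaders, one run is a $(1-o(1))$-approximation. However, the ratio of the omitted edges to the minimum possible number tends to infinity. With high probability, this remains true after $\exp(n^{\kappa})$ repetitions, for some $\kappa>0$ (Corollary V.3).

The algorithm originates in the undirected work [2]. To our knowledge, its only previous analysis is [2, Proposition 4.2] and the directed version [1, Proposition IV.6]. These bound the probability of sampling a large part of one fixed optimal solution. For bounded-degree inputs, that bound is exponentially small in $n$ (Remark V.4).

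The algorithm is also a constrained random graph process in the sense of [4], [5]. The closest such process that we know is due to Logan, Molloy and Prałat [6], who keep special vertices in different components. Krivelevich, Kwan, Loh and Sudakov [7] ask whether a process with bounded matching number ends in an extremal graph. A finite distance constraint behaves differently from these, because it acts on a sequence of separate time scales. On each scale, we use the differential equation method [8].

## II. Preliminaries and Problem Description

Let $G=(V,E)$ be a loopless digraph with $n$ nodes and leaders $\ell_1,\dots,\ell_m$. We write $d_G(u,v)$ for the length of a shortest directed path from $u$ to $v$. The *maximum degree* $\Delta\ge1$ bounds both in-degrees and out-degrees.

### A. System Model and Distance-based Bound

The network follows $\dot x=-L_wx+\sum_r e_{\ell_r}u_r$. Here $L_w$ is the Laplacian with positive edge weights $w$, and an edge $(u,v)$ lets $v$ influence $u$. Let $\gamma(G)$ be the minimum rank of the controllability matrix over all $w$.

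**Definition** *(PMI sequence).* Nodes $v_1,\dots,v_\delta$ form a pseudo-monotonically increasing (PMI) sequence if each $i<\delta$ has an index $\pi(i)$ such that $d_G(v_i,\ell_{\pi(i)})<d_G(v_{i'},\ell_{\pi(i)})$ for all $i'>i$.

If every node of such a sequence can reach a leader, then $\gamma(G)\ge\delta$ [3], [1, Theorem IV.1].

### B. Randomized Edge Augmentation

Given a PMI sequence and its indices $\pi(i)$, define the thresholds
$$k_{ir}=1+\max\{d_G(v_{i'},\ell_r): i'<i,\ \pi(i')=r\},$$
with $k_{ir}=0$ if the set is empty. These are the numbers $\epsilon^*_{i,r}+1$ of [1]. A supergraph $H$ of $G$ on $V$ is *feasible* if
$$d_H(v_i,\ell_r)\ge k_{ir}\quad\text{for all } i,r. \tag{1}$$
The sequence remains PMI in every feasible graph, so the bound is preserved.

**Randomized algorithm** [1, Algorithm 3]. Order the missing edges of $G$ uniformly at random. Add each one in turn if the resulting graph is feasible, and reject it otherwise.

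The *depth* of $\ell_r$ is $\max_i k_{ir}$, and $k$ denotes the largest depth. An instance is *balanced* if every leader has depth $k$. One-leader instances are balanced. So are the longest PMI sequences in a range of random networks (Proposition V.5).

Our analysis uses only that $G$ satisfies (1) and, in Section IV, that exactly one node has threshold $k$. Hence it also covers the problem from [1] of preserving a single distance $d_G(a,b)=k$.

### C. Problem Formulation

**Problem.** Find the number $M$ of rejected edges, and compare it with the minimum number $M^*$ of edges missing from a feasible graph.

Throughout, **$m$, $\delta$ and $k\ge3$ are fixed, $n\to\infty$, and $\Delta=o(n^{1/(k-2)})$.** Implied constants depend only on $m,\delta,k$.

For $q\ge2$, let $c_q=\lim_{t\to\infty}y_q(t)$, where
$$y_q'(t)=\exp\!\big(-t^{q-1}y_q(t)\big),\qquad y_q(0)=0. \tag{2}$$
The limit is positive and finite, since $0<y_q'(t)\le e^{-t y_q(1)}$ for $t\ge1$. Set $c_1=1/2$, $h=\lfloor (k-1)/2\rfloor$ and $s_0=1$. For $1\le j\le h$, define
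$$D_j=(n/s_{j-1})^{1/(k-2j)},\qquad s_j=c_{k-2j}\,s_{j-1}D_j. \tag{3}$$
Each step raises $n/s_{j-1}$ to the power $1-1/(k-2j)$, up to a constant factor. Therefore
$$ns_{h-1}=\Theta(n^{2-\theta_k}),\qquad \theta_k=\prod_{j=1}^{h-1}\Big(1-\frac1{k-2j}\Big). \tag{4}$$

With $q=k-2j$ and $j<h$, we have $D_{j+1}=\Theta(D_j^{(q-1)/(q-2)})$. We can thus fix $\eta=\eta(k)>0$ such that $n^\eta D_j=o(D_{j+1})$ for $j<h$, and $n^{k\eta}=o(D_1)$. Put $\kappa=\eta/2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $o(\exp(-n^\kappa))$. An estimate that holds w.o.p. for every fixed error $\varepsilon>0$ also holds w.o.p. with an error tending to zero sufficiently slowly.

## III. Adding Edges in Random Order

In this section, we find the order of $M$ for balanced instances. A node can move close to one end of a protected path only while it is far from the other end. Consequently, the first layers at both ends stop growing at some point. They then act as the ends of a path that is shorter by two, and the same thing happens again on a slower time scale.

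### A. Open and Closed Pairs

For a feasible graph $H$, define
$$\alpha_r(v)=\min_i\{k-k_{ir}+d_H(v_i,v)\},\qquad \beta_r(v)=d_H(v,\ell_r).$$
Condition (1) says that $\alpha_r(\ell_r)\ge k$. Hence
$$\alpha_r(v)+\beta_r(v)\ge k\quad\text{for all } v,r. \tag{5}$$

A pair $(u,v)$ is *closed* if $\alpha_r(u)+\beta_r(v)\le k-2$ for some $r$, and *open* otherwise. Adding $(u,v)$ preserves feasibility exactly when the pair is open. Existing edges are open, and closed pairs stay closed. Thus $M$ is the number of closed pairs in the output.

Let $A_i^r=\{v:\alpha_r(v)\le i\}$ and $B_i^r=\{v:\beta_r(v)\le i\}$. Put $A_i=\bigcup_rA_i^r$ and $B_i=\bigcup_rB_i^r$, and let $\alpha=\min_r\alpha_r$ and $\beta=\min_r\beta_r$. These sets only grow, and $A_0,B_0$ never change.

The set $A_{i+1}$ consists of $A_i$, the heads of edges leaving $A_i$, and a fixed set of at most $\delta$ nodes. The same description holds for $B_{i+1}$ with the edges reversed. Every argument below therefore applies to both families.

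We use two facts repeatedly.

- **(F1)** If $\alpha(u)+\beta(v)\ge k-1$, then $(u,v)$ is open.
- **(F2)** If $(u,v)$ is closed, then $u\in A_{h-1}$, or $v\in B_{h-1}$, or $k$ is even and $(u,v)\in A_h\times B_h$.

**Lemma III.1.** If a feasible graph has $|A^r_{h-1}|,|B^r_{h-1}|\ge x$ for some $r$, then it misses at least $x(n-2x)$ edges.

*Proof.* Choose $X\subseteq A^r_{h-1}$ and $Y\subseteq B^r_{h-1}$, each of size $x$. A node with an edge from $X$ and an edge to $Y$ would have $\alpha_r+\beta_r\le2h<k$, contrary to (5). So each node outside $X\cup Y$ accounts for $x$ missing edges, and these edges are distinct. ∎

**Definition** *(Sealed level).* Level $j$ is sealed if, for every $r$,
$$A_j\cup B^r_{k-1-j}=V\qquad\text{and}\qquad B_j\cup A^r_{k-1-j}=V.$$

By (5), the sets $A_j$ and $B_j$ cannot change once level $j$ is sealed.

### B. Stages of the Process

Give each pair in $V\times V$ an independent Poisson clock of rate $1/n$. When the clock of an open pair rings, add the pair, ignoring loops. The first rings occur in uniformly random order, and later rings change nothing. This process therefore has the same output distribution as the algorithm.

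A counting process with intensity $\lambda$ is a unit-rate Poisson process run at time $\int\lambda$ [9, Section 7.4]. Poisson tail bounds give the following.

- **(P)** Fix $\varepsilon>0$ and let $\Lambda\ge n^\eta$. W.o.p., the count differs from its integrated intensity by at most $\varepsilon\Lambda$ for as long as the integrated intensity is at most $\Lambda$.

When an intensity bound relies on a size estimate, we stop the process at the first failure of that estimate.

Let $\tau_0=0$ and $\tau_j=\tau_{j-1}+n^\eta D_j$. For $1\le j\le\lfloor k/2\rfloor-1$, *stage $j$* is the interval $[\tau_{j-1},\tau_j]$. Within this stage, we write
$$q=k-2j\ge2,\qquad s=s_{j-1},\qquad D=D_j,\qquad\text{so that}\quad sD^q=n.$$
*Local time* $t\in[0,n^\eta]$ means time $\tau_{j-1}+tD$. In local time, every clock has rate $D/n$.

**Definition** *(Regular stage).* Stage $j$ is regular if the following hold at its start.

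- The maximum degree is $o(D)$.
- For every $i\le j-1$, the sets $A_i,B_i$ have size $O(s_i)$ and can no longer change.

Leader $\ell_r$ is *active* in stage $j$ if $|A^r_{j-1}|,|B^r_{j-1}|=\Omega(s)$ at its start.

Stage 1 is regular, and every leader of depth $k$ is active in it. In the lemmas below, we condition on the graph at the start of the stage. All later rings are independent of this graph.

In a regular stage, choose a constant $C$ with $|A_{j-1}|,|B_{j-1}|\le Cs$. For any fixed $t>0$, and also for $t=n^\eta$, Poisson tail bounds show that w.o.p. all degrees are at most $3tD$ at local time $t$. Up to that time, we then have
$$|A_{j-1+i}|,\ |B_{j-1+i}|\le Cs(4tD)^i\qquad(0\le i\le q). \tag{6}$$

First, we show that the sets grow at the rate suggested by (6).

**Lemma III.2.** In a regular stage, there is a constant $t_0>0$ such that w.o.p., at local time $t_0$, every active leader $\ell_r$ satisfies
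$$|A^r_{j+i}|,\ |B^r_{j+i}|=\Omega(sD^{i+1})\qquad(0\le i\le q-2).$$

*Proof.* Choose $t_0$ with $C(4t_0)^q\le1/2$. Since $j-1+q=k-1-j$, inequality (6) gives $|B_{k-1-j}|\le n/2$ throughout $[0,t_0]$. Divide this interval into $q-1$ equal parts $I_0,\dots,I_{q-2}$. We prove the bound for $i$ at the end of $I_i$, by induction.

At the start of $I_i$, we have $|A^r_{j+i-1}|=\Omega(sD^i)$. Throughout $I_i$, we have $|A_{j+i-2}|=o(sD^i)$. This follows from (6) if $i\ge1$, and from regularity if $i=0$. Hence there are always $\Omega(sD^i)$ nodes
$$u\in A^r_{j+i-1}\setminus A_{j+i-2}.$$
Also $|A_{j+i}|=O(n/D)$, so there are always at least $n/3$ nodes
$$v\notin B_{k-1-j}\cup A_{j+i}.$$

Each such pair has $\alpha(u)+\beta(v)\ge(j+i-1)+(k-j)\ge k-1$, so it is open by (F1). Its ring puts the new node $v$ into $A^r_{j+i}$. These rings have total intensity $\Omega(sD^{i+1})$, and (P) completes the step. The argument for $B^r_{j+i}$ is symmetric. ∎

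Next, we show that this growth seals level $j$.

**Lemma III.3.** Suppose that stage $j$ is regular and all leaders are active. Then w.o.p. level $j$ is sealed at the end of the stage, with $|A_j|,|B_j|=O(sD)$. Moreover, there are constants $C',\mu>0$ such that, for each fixed $T\ge t_0$, w.o.p. each of $A_j,B_j$ gains at most $C'e^{-\mu T}sD$ nodes after local time $T$.

*Proof.* Define
$$W_r=V\setminus(A_j\cup B^r_{k-1-j}),\qquad Y_r=B^r_{k-2-j}\setminus B_{k-3-j}.$$
Lemma III.2 gives $|B^r_{k-2-j}|=\Omega(n/D)$ from local time $t_0$ onward. By (6) and the choice of $\eta$, throughout the stage we have
$$|B_{k-3-j}|\le Cs(4n^\eta D)^{q-2}=o(n/D).$$
Thus $|Y_r|\ge\mu n/D$ on $[t_0,n^\eta]$ for some constant $\mu>0$.

If $v\in W_r$ and $w\in Y_r$, then $\alpha(v)+\beta(w)\ge(j+1)+(k-2-j)$. So $(v,w)$ is open, and its ring removes $v$ from $W_r$. It follows that $|W_r|$, which never increases, drops at rate at least $\mu|W_r|$.

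We can therefore dominate $|W_r|$ from time $t_0$ by a population of $n$ individuals with independent exponential lifetimes $\xi_1,\dots,\xi_n$ of rate $\mu$. This population survives to local time $n^\eta$ with probability at most $ne^{-\mu(n^\eta-t_0)}$. Together with the symmetric argument, this proves that level $j$ is sealed w.o.p.

The same comparison and a Chernoff bound give, w.o.p.,
$$\int_T^{n^\eta}|W_r|\,dt\le\sum_{i=1}^n(\xi_i-T+t_0)_+\le\frac{2n}{\mu}e^{-\mu(T-t_0)}. \tag{7}$$

Since $A_{j-1}$ is constant, $A_j$ grows one node at a time, through an accepted edge $(u,v)$ with $u\in A_{j-1}$. By (5), the new node $v$ must come from some $W_r$. The intensity of this growth is thus at most $Cs(D/n)\sum_r|W_r|$. Now (7) and (P) give the bound on the growth after $T$. Taking $T=t_0$ and using (6) gives $|A_j|=O(sD)$. The same holds for $B_j$. ∎

### C. Number of Rejected Edges

**Theorem III.4.** For balanced instances, w.o.p.
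$$M=\Theta(n^{2-\theta_k}).$$

*Proof.* Suppose that stage $j$ is regular and all leaders are active. By Lemmas III.2 and III.3, w.o.p. it ends with level $j$ sealed and with all of $A_j,B_j,A_j^r,B_j^r$ of size $\Theta(s_j)$. The maximum degree is then at most $\Delta+2\tau_j$ w.o.p., which is $o(D_{j+1})$ if $j<h$. So the next stage, if there is one, is regular with all leaders active.

By induction, these size estimates hold in the output for $j\le h-1$, and also for $j=h$ when $k$ is even. By (F2),
$$M\le n\big(|A_{h-1}|+|B_{h-1}|\big)+\mathbf 1_{\{k\text{ even}\}}|A_h||B_h|.$$
For even $k$, equation (3) gives $s_h^2=c_2^2\,ns_{h-1}$. Hence $M=O(ns_{h-1})$ for either parity. Lemma III.1 gives $M=\Omega(ns_{h-1})$, and (4) finishes the proof. ∎

**Remark III.5.** By Wallis's formula, $\theta_k\sim\sqrt{\pi/(2k)}$ along odd $k$, and $\theta_k\sim\sqrt{8/(\pi k)}$ along even $k$. The exponent of $M$ therefore tends to 2.

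## IV. Adding Edges with a Single Leader

In this section, we take $m=1$, drop the index $r$, and compute the leading constants. The thresholds of a one-leader PMI sequence increase strictly, so $|A_0|=|B_0|=1$.

### A. Limit of One Stage

For $X\subseteq V$, let $N_t(X)$ be the set of nodes $u$ such that some pair $(u,w)$ with $w\in X$ has rung during local time $[0,t]$. We need an estimate that holds for all $X$ at once, because the relevant sets depend on the process.

**Lemma IV.1.** Fix $T,\varepsilon>0$. W.o.p., for all $t\le T$ and all $X\subseteq V$,
$$\Big||N_t(X)|-n\big(1-e^{-tD|X|/n}\big)\Big|\le\varepsilon D|X|.$$
The same holds with the pairs reversed.

*Proof.* For fixed $t$ and $X$, the variable $|N_t(X)|$ is binomial with the displayed mean, which is at most $TD|X|$. A deviation greater than $\varepsilon D|X|/2$ has probability at most $2e^{-cD|X|}$, where $c=c(\varepsilon,T)>0$. Since $D\ge n^\eta$, we can take a union bound over the at most $n^x$ sets of each size $x\ge1$, and over a grid of times with spacing at most $\varepsilon/2$. Both the variable and its mean are nondecreasing in $t$, and the mean is $D|X|$-Lipschitz. This extends the estimate to all $t\le T$. ∎

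**Lemma IV.2.** Suppose that stage $j$ is regular and $|A_{j-1}|,|B_{j-1}|=(1+o(1))s$. Then w.o.p. it ends with $|A_j|,|B_j|=(1+o(1))s_j$.

*Proof.* Fix $T\ge t_0$, and put $a(t)=|A_j|/(sD)$ and $b(t)=|B_j|/(sD)$. The initial degree bound gives $a(0),b(0)=o(1)$. All estimates below hold w.o.p., uniformly on $[0,T]$.

First, we show that few relevant edges are rejected. Call a ring *wasted* if its pair $(u,v)$ is closed, $u\notin A_{j-1}$ and $v\notin B_{j-1}$. By (6), the number of such pairs is at most
$$\sum_{i=0}^{q-2}|A_{j+i}|\,|B_{j+q-2-i}|=O(s^2D^q)=O(sn).$$
By (P), only $O(sD)$ rings are wasted up to time $T$.

Next, we express the larger sets in terms of $b(t)$. For $0\le i\le q-2$, let $X_i=B_{j+i}\setminus B_{j-1}$ at time $t$. Every node of $N_t(X_i)$ belongs to $B_{j+i+1}$, unless it lies in $A_{j-1}$ or is the tail of a wasted ring. There are $O(sD)$ such exceptions.

Conversely, a node of $B_{j+i+1}\setminus N_t(X_i)$ lies in $B_{j+i}\cup N_t(B_{j-1})$, or has an edge to $B_{j+i}$ that was present at the start of the stage. By (6) and the degree bounds, there are $o(sD^{i+2})$ such nodes. Since $|X_i|=|B_{j+i}|-O(s)$, Lemma IV.1 yields
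$$|B_{j+i+1}|=n\big(1-e^{-tD|B_{j+i}|/n}\big)+o(sD^{i+2}). \tag{8}$$

For $i\le q-3$, the exponent in (8) is $O(1/D)$, so the right side equals $tD|B_{j+i}|+o(sD^{i+2})$. Iterating gives
$$|B_{j+q-2}|=\big(t^{q-2}b(t)+o(1)\big)\,n/D.$$
Now apply (8) with $i=q-2$. Since $|A_j|=o(n)$, the set $W=V\setminus(A_j\cup B_{k-1-j})$ satisfies
$$|W|/n=\exp\!\big(-t^{q-1}b(t)\big)+o(1). \tag{9}$$

Finally, we derive the differential equation. The set $A_j$ can grow only through a ring in $A_{j-1}\times W$. By (F1), every ring in $(A_{j-1}\setminus A_{j-2})\times W$ does enlarge it. As $|A_{j-2}|=o(s)$, its growth intensity is $(1+o(1))sD|W|/n$. By (9), (P) and symmetry,
$$a(t)=\int_0^te^{-z^{q-1}b(z)}\,dz+o(1),\qquad b(t)=\int_0^te^{-z^{q-1}a(z)}\,dz+o(1).$$
Subtracting the integral form of (2), we see that $\phi=|a-y_q|+|b-y_q|$ satisfies
$$\phi(t)\le T^{q-1}\int_0^t\phi(z)\,dz+o(1).$$
Gronwall's inequality gives $a(T),b(T)=y_q(T)+o(1)$. By Lemma III.3, each of $a,b$ increases by at most $C'e^{-\mu T}$ afterward. Since $T$ can be arbitrarily large, both final values are $c_q+o(1)$. ∎

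### B. Shape of the Augmented Network

**Theorem IV.3.** Let $m=1$. W.o.p., the output has the following properties. For each $1\le j\le h$, it has $(1+o(1))s_j$ nodes within distance $j$ of the leader, and $(1+o(1))s_j$ nodes at distance at least $k-j$ from the leader. Moreover,
$$M=\begin{cases}(1+o(1))\,ns_{h-1}&\text{if $k$ is odd},\\[2pt] (2+c_2^2+o(1))\,ns_{h-1}&\text{if $k$ is even}.\end{cases}$$

*Proof.* All stages are regular w.o.p., by the proof of Theorem III.4. By Lemmas III.3 and IV.2 and induction, level $j$ is sealed with $|A_j|,|B_j|\sim s_j$ for every $1\le j\le\lfloor k/2\rfloor-1$.

If $k=2h+1$, it remains to treat level $h$. At time $\tau_{h-1}$, the maximum degree is $o(D_h)=o(n/s_{h-1})$. So $W=V\setminus(A_h\cup B_h)$ has $n-o(n)$ nodes. Each node of $W$ has $(1+o(1))s_{h-1}$ open pairs from $A_{h-1}$, and $(1+o(1))s_{h-1}$ open pairs to $B_{h-1}$. These are the only pairs through which it can leave $W$.

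Thus the nodes of $W$ leave one at a time until none remain. Given the past, each departure goes to $A_h$ with probability $1/2+o(1)$. Azuma's inequality gives $|A_h|,|B_h|\sim n/2=s_h$, and level $h$ ends sealed.

At a sealed level, (5) shows that $A_j=\{v:\beta(v)\ge k-j\}$. This proves the statements about distances.

To count the closed pairs, write
$$M=\sum_{i=0}^{k-2}|A_i\setminus A_{i-1}|\,|B_{k-2-i}|.$$
Terms with $i\le h-2$ or $k-2-i\le h-2$ contribute $o(ns_{h-1})$.

If $k$ is odd, the remaining terms are $i=h-1$ and $i=h$. Each is asymptotic to $ns_{h-1}/2$.

If $k$ is even, sealing at level $h$ gives $|A_{h+1}|,|B_{h+1}|\sim n$. The terms $i=h\pm1$ are then each asymptotic to $ns_{h-1}$, and the term $i=h$ is asymptotic to $s_h^2=c_2^2ns_{h-1}$. ∎

The first cases are listed below.

| $k$ | $\theta_k$ | Asymptotic value of $M$ |
|---|---|---|
| 3 | $1$ | $n$ |
| 4 | $1$ | $(2+c_2^2)\,n$ |
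| 5 | $2/3$ | $c_3\,n^{4/3}$ |
| 6 | $3/4$ | $(2+c_2^2)\,c_4\,n^{5/4}$ |
| 7 | $8/15$ | $c_3c_5^{2/3}\,n^{22/15}$ |
| 8 | $5/8$ | $(2+c_2^2)\,c_4c_6^{3/4}\,n^{11/8}$ |

**Corollary IV.4.** Let $k\ge5$ be odd. Suppose that $G$ has one leader, a node at distance $k+1$ from it, and maximum degree $o(n^{1/(k-1)})$. Run the algorithm on a PMI sequence with distances $0,\dots,k$, and separately on its extension by a node at distance $k+1$. W.o.p., the second run rejects fewer edges, by a factor $\Theta(n^{\theta_{k+1}-\theta_k})\to\infty$.

*Proof.* The two depths are $k$ and $k+1$. Their products in (4) have the same positive number of factors, and each factor is larger for $k+1$. Apply Theorem III.4. ∎

The second run guarantees $\gamma\ge k+2$, whereas the first guarantees only $\gamma\ge k+1$. For optimal augmentation, an extra constraint can never increase the number of edges.

## V. Comparison with Optimal Augmentation

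In this section, instances need not be balanced.

### A. Optimal and Random Solutions

We first bound $M^*$ by adapting the clique chain and intersection constructions of [2] to the thresholds (1).

**Proposition V.1.** We have $n-2\le M^*=O(n\Delta^{h-1})$.

*Proof.* The lower bound is Lemma III.1 with $x=1$ and a leader of depth $k$.

For the upper bound, compute $\alpha_r$ and $\beta_r$ in $G$, and set
$$f_r(v)=\max\big\{k-\beta_r(v),\ \min\{\alpha_r(v),\lfloor k/2\rfloor\}\big\}.$$
Let $H$ contain every edge $(u,v)$ such that $f_r(v)\le f_r(u)+1$ for all $r$. Every edge of $G$ has this property. Also $f_r(\ell_r)=k$, and (5) gives $f_r(v_i)\le\alpha_r(v_i)\le k-k_{ir}$. Hence $H$ is feasible.

Suppose that $f_r(v)\ge f_r(u)+2$. If $f_r(u)\le h-1$, then $u\in A_{h-1}$. Otherwise $f_r(v)\ge h+2>\lfloor k/2\rfloor$, so $\beta_r(v)=k-f_r(v)$. Then $v\in B_{h-1}$, unless $k$ is even, $f_r(v)=h+2$ and $f_r(u)=h$. In that last case, $(u,v)\in A_h\times B_h$.

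In $G$, we have $|A_i|,|B_i|=O(\Delta^i)$. For even $k$, also $\Delta^{2h}=\Delta^{k-2}=o(n)$. The bound follows. ∎

**Theorem V.2.** For $k\ge5$ and arbitrary leader depths, w.o.p.
$$M=\Omega\big(n^{1+(h-1)/(k-2)}\big)\qquad\text{and}\qquad M=O\big(n^{2-1/\lfloor k/2\rfloor}\log n\big).$$

*Proof.* A leader of depth $k$ is active in stage 1. Lemma III.2 gives $|A^r_{h-1}|,|B^r_{h-1}|=\Omega(D_1^{h-1})$ for this leader. Lemma III.1 then gives the lower bound.

For the upper bound, put $g=\lfloor k/2\rfloor$ and consider time $\tau=n^{1/g}$. W.o.p. all degrees are at most $3\tau$ at this time, so $Z=A_{g-1}\cup B_{g-1}$ has size $O(n/\tau)$. By (F1), every pair with both ends outside $Z$ that has rung by time $\tau$ was accepted.

Let $x=\lceil3n\log n/\tau\rceil$. For two given disjoint sets of size $x$, the probability that no pair from the first to the second has rung is $e^{-x^2\tau/n}\le n^{-3x}$. There are at most $n^{2x}$ choices of the sets, so w.o.p. this happens for none of them.

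In the output, (5) shows that $A_i^r$ and $B^r_{k-2-i}$ are disjoint, with no edge from the first to the second. One of them therefore has fewer than $|Z|+x$ nodes. Summing over $r$ and $0\le i\le k-2$ gives $M\le m(k-1)n(|Z|+x)$. ∎

**Corollary V.3.** Let $k\ge5$. W.o.p., $M/M^*\to\infty$, and the number of added edges divided by its maximum feasible value is
$$1-O\big(n^{-1/\lfloor k/2\rfloor}\log n\big).$$
For balanced instances, this ratio is $1-\Theta(n^{-\theta_k})$. With probability tending to one, the same statements hold for the best of at most $\exp(n^\kappa)$ runs.

*Proof.* Since $h\ge2$, Proposition V.1 gives $M^*=o(n^{1+(h-1)/(k-2)})$. So $M^*=o(M)$ by Theorem V.2. The maximum number of added edges is $\mathrm{OPT}=n(n-1)-|E|-M^*\sim n^2$, and the ratio equals $1-(M-M^*)/\mathrm{OPT}$. Apply Theorems V.2 and III.4. The last statement follows from a union bound over the runs. ∎

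For balanced instances with $k\in\{3,4\}$, both $M^*$ and, w.o.p., $M$ are $\Theta(n)$. Among balanced instances, distance 5 is thus the first at which random order loses more than a constant factor in omitted edges.

**Remark V.4.** The earlier guarantee [1, Proposition IV.6] states that $c$ runs achieve ratio $\rho$ with probability at least $1-\exp(-c(\mathrm{OPT}/N)^{\rho\,\mathrm{OPT}})$. Here $N$ counts the edges that can be added individually. For bounded degree, $G$ has $O(1)$ closed pairs, so $N-\mathrm{OPT}\ge n-O(1)$ by Proposition V.1. For fixed $c$ and $\rho>0$, that guarantee is only $e^{-\Omega(n)}$. Our results show that one run achieves every fixed $\rho<1$ w.o.p. for balanced instances, and for all instances with $k\ge5$.

### B. Random Input Networks

The experiments in [1] use random digraphs. We show that, in a polynomial range of densities, their longest PMI sequences satisfy our hypotheses.

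**Proposition V.5.** Fix $m$, $k\ge3$ and $1/k<\xi<1/(k-1)$. Let each edge be present independently with probability $p=n^{\xi-1}$, and choose the leaders independently of the edges. With probability tending to one, $\Delta=o(n^{1/(k-2)})$, and every longest PMI sequence has length $mk+1$ and is balanced with depth $k$.

*Proof.* Chernoff bounds and breadth-first search give the following with probability tending to one. We have $\Delta\le2np$. For each $i<k$, there are $(1+o(1))(np)^i$ nodes at distance $i$ from each leader. All remaining nodes are at distance $k$ from that leader, because $p(np)^{k-1}$ is a positive power of $n$.

Suppose that a node is at distance $i<k$ from $\ell_r$ and within distance $k-1$ of another leader. Then it lies in a tree with $e\le i+k-1$ edges that contains both leaders. The expected number of such trees is
$$O\Big(\sum_{e\le i+k-1}n^{e-1}p^e\Big)=o\big((np)^i\big).$$
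By Markov's inequality, for each $r$ and each $i<k$, some node is at distance $i$ from $\ell_r$ and at distance $k$ from every other leader. Some node is also at distance $k$ from all leaders. Listing the former nodes in order of $i$, followed by the latter node, gives a PMI sequence of length $mk+1$.

In any PMI sequence, the pairs $(\pi(i),d_G(v_i,\ell_{\pi(i)}))$ with $i<\delta$ are distinct elements of $\{1,\dots,m\}\times\{0,\dots,k-1\}$. Hence $\delta\le mk+1$. Equality forces every pair to occur, so every leader has depth $k$. ∎

## VI. Conclusion

We analyzed random edge augmentation for a fixed number of leaders, a fixed controllability bound, a fixed largest protected distance $k\ge3$, and inputs of maximum degree $o(n^{1/(k-2)})$. For balanced instances, the number of rejected edges has order $n^{2-\theta_k}$, and for one leader we obtained its asymptotic value. For $k\ge5$, the loss is small relative to $n^2$ but large relative to the optimum, and $\exp(n^\kappa)$ repetitions do not remove it. The deterministic construction in Proposition V.1 does better on these inputs.

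All results are asymptotic. We have not determined the exponent when the leaders have different depths, or the behavior when $k$ grows with $n$.
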